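# Exact Guarantees in Mechanism Design with an Optimal Number of Welfare Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many efficient social decisions must be computed to run a Vickrey–Clarke–Groves (VCG) mechanism that is individually rational (IR) and budget balanced in expectation. Consider $N$ players with $K$ independent types each, bounded values, and a feasibility margin $\varepsilon$ per player. The bandit method of Osogami, Kinoshita, and Wasserkrug uses $O(N^3K\varepsilon^{-2}\log(N/\delta))$ such evaluations and gives IR and weak budget balance with probability $1-\delta$. We construct a randomized pivot rule that gives IR and *strong* budget balance with no failure probability. When payments may have second moment of order $V$, its expected number of evaluations is
$$O\Big(1+\frac{NK}{V}\min\{\log(2/\varepsilon),\,N\log K\}\Big),$$
and we prove a matching lower bound. At $V=N$, the order already incurred by the earlier mechanism, the cost is $O(K\log(2/\varepsilon))$ regardless of the number of players. It remains polynomial at $\varepsilon=0$. For diffuse priors, a deterministic rule attains the earlier guarantee at the same cost. For constant pivot rules, we show that the optimal cost is $\Theta(NK\varepsilon^{-2}\log(N/\delta))$.

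## 1 Introduction

A mediator who operates a market on behalf of its participants has four aims. The decision should maximize total value (decision efficiency, DE). Truthful reporting should be a dominant strategy (DSIC). Every type of every player should be willing to participate (IR). Finally, expected revenue should equal a target (strong budget balance, SBB), or at least reach it (weak budget balance, WBB). VCG mechanisms achieve the first two aims. The other two depend on the pivot rule, and finding a good one can be far more expensive than finding the decision.

Osogami, Kinoshita, and Wasserkrug [1] solve the linear program (LP) for the pivot rule in closed form. Their formula contains, for each player, a minimum of $K$ conditional expectations of the optimal welfare. They estimate each minimum with a multi-armed bandit and obtain a probably approximately correct (PAC) guarantee: IR and WBB hold with probability $1-\delta$ after $O(NK\varepsilon^{-2}\log(N/\delta))$ evaluations of the efficient decision [1, Theorem 1 and Proposition 1]. That bound refers to welfare rescaled to $[0,1]$. Welfare has range of order $N$, so it becomes $O(N^3K\varepsilon^{-2}\log(N/\delta))$ when $\varepsilon$ is measured in units of one player's value, as it is here.

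Our starting point is that IR and SBB constrain only expected payments. If the mediator's sampling is made part of the mechanism, the estimates need small *bias*, and their variance affects only the risk in the payments. This permits three savings. The budget can be balanced by an identity. Estimation can be restricted to a few randomly chosen players. And bias $\varepsilon$ can be reached with $O(K\log(2/\varepsilon))$ expected samples at constant variance.

The table compares the results for independent types and a margin of order $\varepsilon$. The lower bounds hold under the conditions stated in the theorems.

| Pivot rule | Guarantee besides DE and DSIC | Evaluations |
|---|---|---|
| Constant [1] | IR and WBB with probability $1-\delta$ | $O(N^3K\varepsilon^{-2}\log(N/\delta))$ |
| Constant (Theorem 3) | the same | $\Theta(NK\varepsilon^{-2}\log(N/\delta))$ |
| Deterministic (Corollary 1) | the same, for diffuse priors | $O(K\log(2/\varepsilon))$ expected |
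| Randomized, $V=N$ (Theorems 1, 2) | IR and SBB, no failure probability | $\Theta(K\min\{\log(2/\varepsilon),N\log K\})$ expected |

After reviewing prior work (Section 2) and the model (Sections 3–4), we make three contributions. First, we give a family of randomized pivot rules that satisfy SBB identically (Section 5). Second, we determine the optimal trade-off between evaluations and payment risk, and derive the two PAC results (Section 6). Third, we construct the optimal low-bias estimator of the best mean on which the trade-off rests (Section 7).

## 2 Related work

The LP was formulated for trading networks in [2]. The closest work is [1], from which we take the model, the feasibility condition, and the view of types as arms. We know of no later improvement of its bound. Related feasibility conditions for continuous types are classical [3], as is balancing a budget through expected transfers [4].

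Unbiased estimates of truthful payments are a standard tool [5], and single-call reductions compute such payments with one evaluation by perturbing the decision [6, 7]. These works do not target a prescribed revenue, which is what produces the minimum over types in our problem. We also leave the decision exactly efficient. Corollary 1 uses the other players' reports as a source of randomness, an idea from the derandomization of auctions [8].

For bandits, [1] shows that PAC estimation of the best mean takes $\Theta(K\varepsilon^{-2}\log(1/\delta))$ samples. The upper bound also appears in [9], and linear bandits are treated in [10]. We control bias instead, using randomized multilevel Monte Carlo [11, 12]. Applied to a generic estimator with error proportional to $(\text{samples})^{-1/2}$, that method gives a product of cost and variance of order $\log^2(1/\varepsilon)$; see [13]. Analyses that cover maxima assume a margin condition [14] or do not bound the variance [15]. We obtain a single logarithm, linear dependence on $K$, and no assumption on the gaps.

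Knockout tournaments with growing match lengths come from noisy selection [16, 17]. What we need is a bound on their error summed over all accuracies. Our lower bound is related in spirit to [18], which compares Hellinger distance with the expected number of coin flips, and to [10], which charges many scales to one non-adaptive sampling budget.

## 3 Settings

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Player $n$ has a type in a set $\mathcal T_n$ of size at most $K$, where $K\ge2$. The profile $t$ is drawn from a known prior $\mathbb P$ under which each type has positive probability. A decision $d$ in a finite set $\mathcal D$ has value $v(d;t_n)$ to type $t_n$, and utility is value minus payment. We are given utility targets $\theta(t_n)$ and a revenue target $\rho$. We choose the monetary unit so that $|v|\le1$ and $|\theta|\le1$.

Let $\phi^\star(t)$ maximize $\sum_nv(d;t_n)$, let $w^\star(t)$ be the maximum, and put $\bar w=\mathbb E[w^\star(t)]$. Changing one coordinate of $t$ changes $w^\star(t)$ by at most $2$.

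A *randomized VCG mechanism* draws $\omega$ independently of $t$, chooses $\phi^\star(t)$, and charges
$$\tau_n=h_n(t_{-n};\omega)-\sum_{m\ne n}v(\phi^\star(t);t_m).$$
It satisfies DE and DSIC for every value of $\omega$. With expectations over both $t$ and $\omega$, it satisfies

- **$\theta$-IR** if $\mathbb E[v(\phi^\star(t);t_n)-\tau_n\mid t_n]\ge\theta(t_n)$ for all $n$ and $t_n$;
- **$\rho$-WBB** if $\sum_n\mathbb E[\tau_n]\ge\rho$, and **$\rho$-SBB** if equality holds.

An *evaluation* at a profile $t'$ returns $\phi^\star(t')$ and the values of that decision. The mechanism knows $\mathbb P$, $\theta$, and $\rho$, and it accesses $v$ only through evaluations. Its *cost* is the number of evaluations used to design it and run it once, including the one at the reported profile. Its *risk* is
$$\max_{n,t_n}\ \mathbb E[(\tau_n-\rho/N)^2\mid t_n].$$
Risk must be controlled, since otherwise one could perform the exact computation with tiny probability and scale up the result. For comparison, a constant pivot rule, as used in [1], passes the fluctuation of $w^\star(t)$ on to every player. Its risk is $\Omega(N)$ already when $w^\star$ is a sum of independent signs.

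Logarithms are natural unless indicated. The letter $C$ denotes absolute constants that may change between occurrences.

## 4 The optimization problem and its slack

A truthful player has utility $w^\star(t)-h_n$. Hence $\theta$-IR and $\rho$-WBB are the linear constraints
$$\mathbb E[h_n\mid t_n]\le\mathbb E[w^\star(t)\mid t_n]-\theta(t_n),\qquad \sum_n\mathbb E[h_n]\ge(N-1)\bar w+\rho. \tag{1}$$
The LP minimizes revenue subject to (1). Define
$$\kappa_n=\min_{t_n}\{\mathbb E[w^\star(t)\mid t_n]-\theta(t_n)\},\qquad s=\frac1N\Big(\sum_n\kappa_n-(N-1)\bar w-\rho\Big).$$
We call $s$ the *slack*. The LP is feasible if $s\ge0$, and for independent types only then [1, Lemma 1]. For independent types, $s$ is thus the largest $x$ for which $(\theta+x)$-IR and $\rho$-WBB are compatible. The PAC construction of [1] needs slack of the order of its estimation error to be sure of returning a mechanism. Our mechanisms do not need to know $s$.

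## 5 Randomized solutions to the optimization problem

Put $\beta_n=\kappa_n-\bar w$. Partition the players into groups, and let $G(n)$ be the group containing $n$. If types are dependent, use a single group. The mediator draws a fictitious profile $\tilde t\sim\mathbb P$ and estimates $Y_n$ of $\beta_n$, all without looking at $t$. The pivot rule is
$$h_n=w^\star(\tilde t_{G(n)},t_{-G(n)})+Y_n-\frac1N\Big(\sum_mY_m+w^\star(\tilde t)-\rho\Big). \tag{2}$$
The first term costs one evaluation per group and shields a player from fluctuations outside that group. The last term returns an estimate of the slack to each player.

**Lemma 1.** *Suppose that $0\le\mathbb E[Y_n]-\beta_n\le\varepsilon$ for all $n$. Then (2) satisfies $\rho$-SBB and $(\theta+s-\varepsilon)$-IR. Its risk is $O(\max_n|G(n)|+\max_n\mathbb E[Y_n^2])$ for independent types and $O(N^2+\max_n\mathbb E[Y_n^2])$ in general.*

All proofs are in Appendix B.

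## 6 Evaluating the solutions at optimal cost

For each player $n$, form a bandit whose arms are the types $k\in\mathcal T_n$. With independent types, a pull of arm $k$ draws $t'\sim\mathbb P$ and computes
$$X=w^\star(k,t'_{-n})-w^\star(t')-\theta(k). \tag{3}$$
The two profiles differ in at most one coordinate, so $|X|\le R:=3$. With dependent types, we draw the first profile from $\mathbb P[\cdot\mid t_n=k]$ and take $R=2N+1$. The reward is Bernoulli with parameter $(R-X)/(2R)$. A pull costs two evaluations, and the best mean $\mu_\star$ satisfies $\beta_n=R(1-2\mu_\star)$.

We run the estimator of Section 7 for a random $1/V$ fraction of the players and multiply the results by $V$ (Algorithm 1 in Appendix A). Write
$$L_\varepsilon=\min\{\log(2/\varepsilon),\,N\log K\},\qquad L_0=N\log K.$$

**Theorem 1.** *Let $\varepsilon\in[0,1]$ and let $V\ge1$ be an integer. For independent types, Algorithm 1 is a randomized VCG mechanism that*

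1. *satisfies $\rho$-SBB and $(\theta+s-\varepsilon)$-IR, and hence $\theta$-IR whenever $s\ge\varepsilon$;*
2. *has risk $O(V)$;*
3. *has expected cost $O(1+NKL_\varepsilon/V)$ and, if $\varepsilon>0$, worst-case cost $O(\lceil N/V\rceil K/\varepsilon^2)$.*

*For dependent types, the same holds with risk $O(N^2V)$ and with $\varepsilon/N$ in place of $\varepsilon$ in item 3.*

For independent types and $V=N$, even the worst-case cost is independent of $N$. With $\varepsilon=0$, all four properties hold *whenever the LP is feasible*, at expected cost $O(NK\log K)$ and risk $O(N)$. Exact evaluation of the formula in [1] takes $K^N$ evaluations.

The expected cost in Theorem 1 is optimal, even for a weaker guarantee.

**Theorem 2.** *Suppose that $L_\varepsilon$ exceeds a sufficiently large absolute constant, and let $\theta\equiv0$ and $\rho=0$. There is a product prior with the following property. If a randomized VCG mechanism satisfies $\rho$-WBB and $(\theta+\min\{s,0\}-\varepsilon)$-IR and has risk at most $V$ for every $v$, then its expected cost is $\Omega(1+NKL_\varepsilon/V)$ for some $v$.*

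We next return to the form of guarantee in [1], where a deterministic pivot rule is drawn once and must satisfy (1) with high probability. Split the players into halves $\mathcal N_1,\mathcal N_2$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and let $\chi=\max_{i}\sum_{y}\mathbb P[t_{\mathcal N_i}=y]^2$. The reports of each half can supply the randomness for the other.

**Corollary 1.** *Let types be independent, $\varepsilon\in(0,1]$, and $s\ge3\varepsilon$. Without any evaluation, one can draw a deterministic VCG mechanism that satisfies $\theta$-IR and $\rho$-WBB with probability at least $1-CNV\chi/\varepsilon^2$. Averaged over the draw, running it at any profile costs $O(1+NKL_\varepsilon/V)$.*

If no type has probability above $q<1$, then $\chi\le q^{\lfloor N/2\rfloor}$. Taking $V=N$ gives the conclusion of [1, Theorem 1] at expected cost $O(K\log(2/\varepsilon))$, with failure probability $O(N^2q^{\lfloor N/2\rfloor}/\varepsilon^2)$. The uniform priors used in the experiments of [1] have $q=1/K$.

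Constant rules $h_n\equiv\eta_n$ cannot be this cheap, although (3) saves a factor $N^2$ for them.

**Theorem 3.** *Let types be independent and $\varepsilon,\delta\in(0,1/2]$. With $O(NK\varepsilon^{-2}\log(N/\delta))$ evaluations, one can compute a constant pivot rule that, whenever $s\ge\varepsilon$, satisfies $\theta$-IR and $\rho$-WBB with probability at least $1-\delta$.*

*Conversely, suppose that $N\ge16$, $\varepsilon,\delta\le10^{-3}$, and $K^{\lfloor N/2\rfloor}\ge2\varepsilon^{-2}\log(2NK/\delta)$. Then every algorithm with this guarantee makes $\Omega(NK\varepsilon^{-2}\log(N/\delta))$ expected evaluations on some instance.*

## 7 Estimating the best mean with small bias

Consider $K\ge2$ Bernoulli arms with means $\mu_k$, best mean $\mu_\star$, and gaps $\Delta_k=\mu_\star-\mu_k$.

**Theorem 4.** *For each integer $L\ge1$, Algorithm 2 returns $Z$ with*
$$0\le\mu_\star-\mathbb E[Z]\le C2^{-L},\qquad\mathbb E[Z^2]\le C.$$
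*It uses $O(KL)$ pulls in expectation and $O(K4^L)$ in the worst case. Conversely, for sufficiently large $L$, consider any algorithm with a bounded number of pulls that has absolute bias at most $2^{-L}$ and second moment at most $V$ on every instance. It uses $\Omega(KL/V)$ expected pulls when all means equal $1/2$.*

The estimator maintains an incumbent arm and challenges it at increasingly fine accuracies. Challengers come from a tournament. By duplicating arms, which at most doubles $K$, assume that $K$ is a power of two. The *level-$\ell$ tournament* places the arms uniformly at random on the leaves of a complete binary tree. Each match in round $r=0,1,\dots$ pulls both arms $\lceil4^\ell(3/2)^r\rceil$ times. The larger total advances, and ties are decided by a fair coin. This takes at most $8K4^\ell$ pulls. Let $J_\ell$ be the winner.

**Lemma 2.** $\sum_{\ell\ge0}4^\ell\,\mathbb E[\Delta_{J_\ell}^2]\le C$.

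The usual analysis bounds each term of this sum by a constant. Bounding the whole sum, and changing the incumbent only $O(K)$ times in expectation, is what removes the second logarithm.

The lower bounds in Theorems 2 and 4 come from the next lemma. A maximum of means has a kink where two means coincide, and the lemma says that each scale at which an estimator reproduces this kink must be paid for separately.

**Lemma 3.** *Under $\mathbb E_x$, let $X_1,X_2,\ldots\in\{-1,1\}$ be independent with mean $x$. An algorithm with independent auxiliary randomness reads a bounded, adaptively chosen number $\nu$ of them and returns $Z$. Let $x_j=\tanh(2^{-j})$. If $\mathbb E_x[Z^2]\le V$ for all $x$, then*
$$\sum_{j\ge1}\frac1{x_j^2}\Big(\frac{\mathbb E_{x_j}[Z]+\mathbb E_{-x_j}[Z]}2-\mathbb E_0[Z]\Big)^2\le896\,V\,\mathbb E_0[\nu].$$

## 8 Conclusion

For independent types, we have determined the expected number of evaluations needed for IR and budget balance at each level of payment risk. The dependence on the margin is logarithmic, the budget is balanced exactly, and at risk $O(N)$ the cost need not grow with the number of players.

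The results have limitations. As in [1], IR and SBB hold in expectation, and for dependent types $s\ge0$ is only sufficient for feasibility. The costs in Theorem 1 and Corollary 1 recur in each run, whereas the constants of Theorem 3 can be reused. The lower bounds concern VCG mechanisms and priors with rare types, and Theorem 2 uses the guarantee at negative slack as well. Finally, Theorem 1 allows rare large payments. For independent types and $\varepsilon>0$, replacing $Z$ by one reward of $J_L$, with $L=\lceil\log_2(C/\varepsilon)\rceil$, gives $|\tau_n-\rho/N|=O(V)$ surely, at cost $O(\lceil N/V\rceil K/\varepsilon^2)$.

## Appendix A: Details

### A.1 Algorithms

Let $C_1\ge1$ be the constant in the bias bound of Theorem 4.

**Algorithm 1 (mechanism).**

1. Put $L'=\lceil\log_2(2RC_1/\varepsilon)\rceil$, which is infinite if $\varepsilon=0$. Put $L''=\lceil(N/2)\log_2K\rceil$ and $L=\min\{L',L''\}$.
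2. Form $\lceil N/V\rceil$ groups of at most $V$ players, or one group if types are dependent. Draw $\tilde t\sim\mathbb P$.
3. Draw a uniform residue modulo $V$. For each player $n$ with that residue, run Algorithm 2 on the player's bandit, using the exact variant if $L=L''$. From its output $Z_n$, set $Y_n=VR(1-2Z_n)$. For all other players, set $Y_n=0$.
4. Run the VCG mechanism with pivot rule (2).

**Algorithm 2 (estimator).** Put $T_\ell=K4^\ell$, $p_\ell=\frac34\,4^{-\ell}$, $u=\lceil L/K\rceil$, and $u_\ell=\min\{u,L-\ell+1\}$. All pulls are fresh.

1. Draw $H\ge0$ with $\Pr(H=\ell)=p_\ell$. If $H>L$, return $0$.
2. Let $I_0$ be any arm, and let $D_0$ be one reward from it.
3. For $\ell=1,\dots,H$:
   - Run the level-$\ell$ tournament to obtain $J_\ell$.
   - Take up to $u_\ell$ batches, each consisting of $T_\ell$ differences between a reward of $J_\ell$ and a reward of $I_{\ell-1}$. After each batch, stop and *reject* if the average of all differences at this level is below $3/\sqrt{T_\ell}$. If this never happens, *accept*.
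   - On rejection, set $I_\ell=I_{\ell-1}$ and $D_\ell=0$. On acceptance, set $I_\ell=J_\ell$ and let $D_\ell$ be the average of $T_\ell$ new differences.
4. Return $Z=D_H/p_H$.

The *exact variant* differs only when $H=L+1$. It then runs through level $L$, computes all arm means exactly, and returns $\Delta_{I_L}/p_{L+1}$.

### A.2 Environments for the lower bounds

Let $\theta\equiv0$ and $\gamma\in(0,1/2]$. There are $\lfloor N/2\rfloor$ *background* players with $K$ equally likely types each. They have $M=K^{\lfloor N/2\rfloor}$ joint profiles. The other players are *test* players with types $0,\dots,K-1$, where each nonzero type has probability $\gamma/(N(K-1))$. All types are independent, and types of different players are regarded as distinct objects.

Fix a table of signs $X_{n,k,y}$, indexed by a test player $n$, a type $k\ne0$, and a background profile $y$. Set $f(t)=X_{n,t_n,y}/5$ if $n$ is the only test player with a nonzero type and the background profile is $y$. Otherwise set $f(t)=0$. Let the decisions be the type profiles, with
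$$v(d;t_n)=f(d)/N-\tfrac12\mathbf 1\{d_n\ne t_n\}.$$
Any $d\ne t$ has total value at most $1/5-1/2<f(t)$. Hence $\phi^\star(t)=t$ and $w^\star=f$, and an evaluation reveals at most one entry of the table.

Let $\bar X_{nk}$ be the average over $y$ of *column* $(n,k)$. Put $b_n=\frac15\min\{0,\min_k\bar X_{nk}\}$ for test players and $b_n=0$ for background players. Given any one player's type, all other test players have type $0$ with probability at least $1-\gamma$. Therefore
$$|\kappa_n-b_n|\le\gamma/5,\qquad|\bar w|\le\gamma/5. \tag{4}$$

We will draw the entries independently, with mean $x_{nk}$ in column $(n,k)$. For $\xi=\max_{n,k}|\bar X_{nk}-x_{nk}|$, Hoeffding's lemma gives
$$\mathbb E[\xi]\le\zeta:=\sqrt{2\log(2NK)/M},\qquad\Pr(\xi>z)\le2NKe^{-Mz^2/2}. \tag{5}$$
The entries of a column, in the order in which an algorithm first sees them, are independent signs with mean $x_{nk}$. Let $\nu_{nk}\le M$ be the number seen. The cost is at least $\sum_{n,k}\nu_{nk}$.

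## Appendix B: Proofs

### B.1 Proof of the lemma in Section 5

**Proof of Lemma 1.** Since $n\in G(n)$, rule (2) does not involve $t_n$. The profile $(\tilde t_{G(n)},t_{-G(n)})$ has law $\mathbb P$ and is independent of $t_n$. Let $\varepsilon_n=\mathbb E[Y_n]-\beta_n$, and let $\bar\varepsilon$ be the average of these numbers. Since $Ns=\sum_m\beta_m+\bar w-\rho$,
$$\mathbb E[h_n\mid t_n]=\kappa_n-s+\varepsilon_n-\bar\varepsilon.$$
These quantities sum to $(N-1)\bar w+\rho$, which is $\rho$-SBB. The expected utility of type $t_n$ is at least $\theta(t_n)+s-\varepsilon_n+\bar\varepsilon\ge\theta(t_n)+s-\varepsilon$.

For the risk, write $G=G(n)$ and $W=w^\star(t)-w^\star(\tilde t_G,t_{-G})$. Then
$$\tau_n-\rho/N=v(\phi^\star(t);t_n)-W+Y_n-\frac1N\sum_mY_m-\frac{w^\star(\tilde t)}N.$$
The first and last terms are bounded by $1$, and always $|W|\le2N$. For independent types, condition on $t_n$ and $t_{-G}$. Redrawing $t_n$ changes $w^\star(t)$ by at most $2$ and makes the two terms of $W$ independent and identically distributed. Each then has variance at most $2|G|$ by the Efron–Stein inequality. Thus $\mathbb E[W^2\mid t_n]\le8+8|G|$, and both risk bounds follow. ∎

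### B.2 Proofs of the results in Section 7

**Proof of Lemma 2.** Label the arms so that $\mu_1\ge\dots\ge\mu_K$, and follow the path from the leaf of arm $1$ to the root. In round $r$, the arm currently on this path meets an opponent $O_r$. The opponent is the winner of a subtree whose set $\mathcal B$ of $2^r\le K/2$ arms excludes arm $1$.

*Step 1: the law of the opponent.* We claim that, at every level,
$$\Pr(O_r=k)\le\pi_r(k):=\min\{2^{r+1}/K,\ 10/k\}. \tag{6}$$
The first bound holds because $\Pr(k\in\mathcal B)=2^r/(K-1)$.

For the second, assume $k>10$ and let $2\le j<k$. Take a placement with $k\in\mathcal B$ and $j\notin\mathcal B$, and exchange the two arms. The opponents that the occupant of this leaf must beat to win the subtree keep their joint law. Since rewards are Bernoulli, $j$ beats any given opponent with at least the probability that $k$ does. Hence $\Pr(O_r=k,\ j\notin\mathcal B)\le\Pr(O_r=j)$. Summing over $j$ gives
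$$\mathbb E[U\mathbf 1\{O_r=k\}]\le1,\qquad U=|\{2,\dots,k-1\}\setminus\mathcal B|.$$
Given $k\in\mathcal B$, the variable $U$ is hypergeometric, with mean at least $(k-2)/2$ and variance at most $(k-2)/4$. By Chebyshev's inequality, $U<(k-2)/4$ has conditional probability at most $4/(k-2)$. Thus $\Pr(O_r=k)\le8/(k-2)\le10/k$, which proves (6). Splitting the sum at $k=K/2^r$ gives
$$\sum_k\pi_r(k)\le2+10r. \tag{7}$$

*Step 2: the loss in one round.* Fix $\ell$ and put $\lambda=\sqrt{2/3}$. Let $g_r$ be the gap of the arm on the path before round $r$, so $g_0=0$. Let $y_{r,\ell}=(g_{r+1}-g_r)_+$. Let $a_r$ be the absolute error of the empirical difference of means in this match, and put $A=\sum_ra_r$.

Condition on the placement and on all matches off the path. This fixes every $O_r$. Matches on the path use fresh rewards, so Hoeffding's inequality gives $\|a_r\|_3\le C2^{-\ell}\lambda^r$ under this conditioning. Consequently $\|A\|_3\le C2^{-\ell}$.

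A worse arm can win only if the error covers its disadvantage. Thus $y_{r,\ell}\le a_r$, and every $g_r$ is at most $A$. If $y_{r,\ell}>0$, then the opponent won, so $y_{r,\ell}\le\Delta_{O_r}=g_{r+1}\le A$. In that case,
$$y_{r,\ell}^2\le a_r\min\{\Delta_{O_r},\,A^2/\Delta_{O_r}\}.$$
Put $\psi(z)=\min\{z,1/z\}$ and $\psi(0)=0$. Hölder's inequality, followed by (6), yields
$$4^\ell\,\mathbb E[y_{r,\ell}^2]\le C\lambda^r\,\mathbb E[\psi(2^\ell\Delta_{O_r})]\le C\lambda^r\sum_k\pi_r(k)\,\psi(2^\ell\Delta_k).$$

*Step 3: summation.* For every $\Delta\ge0$ we have $\sum_\ell\psi(2^\ell\Delta)\le4$. By (7), $\sum_\ell4^\ell\mathbb E[y_{r,\ell}^2]\le C\lambda^r(r+1)$. Since $\Delta_{J_\ell}\le\sum_ry_{r,\ell}$, Minkowski's inequality gives
$$\Big(\sum_\ell4^\ell\mathbb E[\Delta_{J_\ell}^2]\Big)^{1/2}\le\sum_{r\ge0}\sqrt{C\lambda^r(r+1)}\le C.\qquad∎$$

**Proof of Lemma 3.** Fix $a=2^{-j}$ and $x=\tanh a\le1/2$, and put $S_i=X_1+\dots+X_i$. The likelihood ratio of the equal mixture of means $\pm x$ against mean $0$ is
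$$\Lambda_i=\frac{\cosh(aS_i)}{(\cosh a)^i},\qquad\Lambda_{i+1}-\Lambda_i=\Lambda_i\,x\,X_{i+1}\tanh(aS_i).$$
This is a martingale under $\mathbb E_0$, where we include the auxiliary randomness in the initial $\sigma$-field. The difference in the statement equals $\Gamma_j=\mathbb E_0[Z(\Lambda_\nu-1)]$. We have $\mathbb E_0[Z^2(1+\Lambda_\nu)]\le2V$, so the Cauchy–Schwarz inequality gives
$$\Gamma_j^2\le2V\,\mathbb E_0\Big[\frac{(\Lambda_\nu-1)^2}{1+\Lambda_\nu}\Big].$$

Let $\sigma$ be the first time at which $\Lambda$ leaves $[1/2,2]$. Then $\Lambda_\sigma\le3$ and $|\Lambda_\sigma-1|\ge1/2$. On $\{\sigma>\nu\}$, the fraction is at most $(\Lambda_\nu-1)^2$. On $\{\sigma\le\nu\}$, it is at most $1+\Lambda_\nu$, and optional stopping gives
$$\mathbb E_0[1+\Lambda_\nu;\ \sigma\le\nu]\le4\Pr\nolimits_0(\sigma\le\nu)\le16\,\mathbb E_0[(\Lambda_\sigma-1)^2;\ \sigma\le\nu].$$
Hence $\Gamma_j^2\le32V\,\mathbb E_0[(\Lambda_{\nu\wedge\sigma}-1)^2]$. By orthogonality of martingale increments,
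$$\frac{\Gamma_j^2}{x_j^2}\le128V\,\mathbb E_0\sum_{i<\nu}\mathbf 1\{\tfrac12\le\Lambda_i\le2\}\tanh^2(aS_i). \tag{8}$$

It remains to show that, for fixed $i$ and $S=S_i$, the summand in (8) has sum at most $7$ over $a=2^{-1},2^{-2},\dots$. The values with $a|S|\le4$ contribute at most $2+4/3$, since $\tanh^2z\le\min\{1,z^2\}$.

Suppose that $a|S|>4$ and $\Lambda_i\in[1/2,2]$. Because $\log\cosh(aS)\in[a|S|-\log2,\ a|S|]$, we obtain
$$\tfrac12a|S|\le i\log\cosh a\le\tfrac43a|S|.$$
Also $a^2/3\le\log\cosh a\le a^2/2$. Therefore $|S|/i\le a\le4|S|/i$, which allows at most three dyadic values of $a$. Summing (8) over $j$ proves the lemma. ∎

**Proof of Theorem 4.** For the analysis, run all $L$ levels independently of $H$.

*The test.* Condition on the past and on $J_\ell$, and put $d=\mu_{J_\ell}-\mu_{I_{\ell-1}}$. Call level $\ell$ *contested* if $d>1/\sqrt{T_\ell}$. Hoeffding's inequality for variables in $[-1,1]$ gives two facts.

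(a) At an uncontested level, the probability of passing $i$ batches is at most $e^{-2i}$.

(b) If $d\ge0$, the probability of rejection is at most $e^5e^{-T_\ell d^2/8}$.

Indeed, (b) is trivial if $T_\ell d^2<36$. Otherwise the threshold is at most $d/2$, and the probability is at most $\sum_{i\ge1}e^{-iT_\ell d^2/8}\le2e^{-T_\ell d^2/8}$.

*The incumbent.* If $\Delta_{I_\ell}>2\Delta_{J_\ell}$, then the challenger was rejected, $I_\ell=I_{\ell-1}=k$ for some $k$, and $d\ge\Delta_k/2$. By (b), for $\ell\ge1$,
$$\mathbb E[\Delta_{I_\ell}^2]\le4\,\mathbb E[\Delta_{J_\ell}^2]+e^5\sum_k\Delta_k^2e^{-T_\ell\Delta_k^2/32}.$$
As $T_\ell$ grows geometrically, $\sum_\ell T_\ell\Delta^2e^{-T_\ell\Delta^2/32}\le C$ for every $\Delta$. Together with Lemma 2 and $T_0=K$, this gives
$$\sum_{\ell=0}^LT_\ell\,\mathbb E[\Delta_{I_\ell}^2]\le CK. \tag{9}$$

A contested level has $T_\ell\Delta_{I_{\ell-1}}^2>1$. By (9), the expected number of contested levels is at most $\min\{CK,L\}$. By (a), the expected number of acceptances at uncontested levels is at most
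$$\sum_{\ell=1}^Le^{-2u_\ell}\le Le^{-2u}+1\le L/u+1\le K+1.$$
Thus there are at most $CK$ acceptances in expectation. If $c_\ell$ is the number of batches at level $\ell$, then (a) also gives
$$\sum_{\ell=1}^L\mathbb E[c_\ell]\le2L+u\min\{CK,L\}\le CL. \tag{10}$$

*Moments.* For $\ell\ge1$, the conditional mean of $D_\ell$ given the test is $\mu_{I_\ell}-\mu_{I_{\ell-1}}$. Hence $\mathbb E[Z]=\sum_{\ell=0}^L\mathbb E[D_\ell]=\mathbb E[\mu_{I_L}]$, and (9) gives the bias bound. Moreover,
$$\mathbb E[D_\ell^2]\le\mathbb E[\Delta_{I_\ell}^2]+\mathbb E[\Delta_{I_{\ell-1}}^2]+\frac{\Pr(\text{accept at level }\ell)}{K4^\ell}.$$
By (9) and the bound on acceptances, $\mathbb E[Z^2]=\sum_{\ell=0}^L\mathbb E[D_\ell^2]/p_\ell\le C$.

*Pulls.* Level $\ell$ uses at most $T_\ell(10+2c_\ell)$ pulls and is executed with probability at most $4^{-\ell}$. By (10), the expected total is $O(KL)$. Since $c_\ell\le L-\ell+1$, the total is always $O(K4^L)$.

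*The exact variant.* The added case raises $\mathbb E[Z]$ to $\mu_\star$. It adds $\mathbb E[\Delta_{I_L}^2]/p_{L+1}\le C$ to the second moment. The bounds on pulls are unchanged, and exact means are computed with probability at most $4^{-L}$.

*The lower bound.* Give arm $k$ mean $(1+x)/2$ and all other arms mean $1/2$, so that $\mu_\star=(1+x_+)/2$. Apply Lemma 3 to the rewards of arm $k$, written as signs. The difference in the lemma is at least $x_j/4-2\cdot2^{-L}$, which is at least $x_j/8$ for $L-O(1)$ values of $j$. So at $x=0$, arm $k$ is pulled $\Omega(L/V)$ times in expectation. Sum over $k$. ∎

### B.3 Proofs of the results in Section 6

**Proof of Theorem 1.** Each player is selected with probability $1/V$. Thus
$$\mathbb E[Y_n]-\beta_n=2R(\mu_\star-\mathbb E[Z_n])\in[0,\varepsilon],\qquad\mathbb E[Y_n^2]\le CR^2V,$$
by Theorem 4 and the analysis of the exact variant. Lemma 1 gives items 1 and 2 and their counterparts for dependent types.

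The reported profile, $\tilde t$, and the groups require at most $2+\lceil N/V\rceil$ evaluations. The number of selected players is $N/V$ in expectation and at most $\lceil N/V\rceil$. Computing exact means takes at most $K^N$ evaluations. It is done only when $K^N\le4^L$, and then with probability at most $4^{-L}$. Each selected player therefore costs $O(KL)$ in expectation and $O(K4^L)$ in the worst case. The choice of $L$ gives item 3, for both values of $R$. ∎

**Proof of Theorem 2.** Use Appendix A.2 with $\gamma=\min\{\zeta,1/2\}$. Put $\alpha=\varepsilon+\zeta$ and $\bar b=\frac1N\sum_mb_m\le0$. For a fixed table, (4) gives $\min\{s,0\}\ge\bar b-2\gamma/5$. The IR assumption gives $\mathbb E[h_n]\le\kappa_n-\min\{s,0\}+\varepsilon$. Since $\mathbb E[\tau_n]=\mathbb E[h_n]-\frac{N-1}N\bar w$,
$$\mathbb E[\tau_n\mid\text{table}]\le b_n-\bar b+\varepsilon+4\gamma/5. \tag{11}$$

Let $\mathbb E_0$ refer to a random table with all column means zero. Then every $b_m$ lies in $[-\xi/5,0]$, so (5) and (11) give $\mathbb E_0[\tau_n]\le\alpha$ for all $n$. By WBB, the nonnegative numbers $\alpha-\mathbb E_0[\tau_n]$ sum to at most $N\alpha$. At most $N/4$ of them exceed $4\alpha$. Hence at least $N/4$ test players satisfy
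$$\mathbb E_0[\tau_n]\ge-3\alpha.$$

Fix such a player $n$ and a type $k\ne0$. For $x>0$, let $\mathbb E_{\pm x}$ refer to the table in which column $(n,k)$ alone has mean $\pm x$. As before, $\mathbb E_x[\tau_n]\le\alpha$. Under $\mathbb E_{-x}$,
$$b_n-\bar b=\frac1N\sum_{m\ne n}(b_n-b_m)\le-\frac x{10}+\frac{2\xi}5,$$
so $\mathbb E_{-x}[\tau_n]\le-x/10+2\alpha$. Whenever $x\ge180\alpha$, it follows that
$$\mathbb E_0[\tau_n]-\frac{\mathbb E_x[\tau_n]+\mathbb E_{-x}[\tau_n]}2\ge\frac x{20}-\frac92\alpha\ge\frac x{40}.$$
Since $x_j\ge2^{-j-1}$, this applies to at least $\log_2(1/\alpha)-10$ of the values $x_j$.

Apply Lemma 3 with $Z=\tau_n$, treating $t$, $\omega$, and the other columns as auxiliary randomness. The risk bound supplies its hypothesis. We obtain
$$\mathbb E_0[\nu_{nk}]\ge\frac{\log_2(1/\alpha)-10}{CV}.$$
With $z=N\log K$, we have $\log M\ge z/3$ and $\log(2NK)\le2z$. Thus $\log(1/\zeta)\ge z/6-\frac12\log(4z)$, and the numerator is $\Omega(L_\varepsilon)$ once $L_\varepsilon$ is large enough. Summing over at least $N(K-1)/4$ columns gives expected cost $\Omega(NKL_\varepsilon/V)$ for the random table, and hence for some fixed table. The cost is also at least $1$. ∎

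**Proof of Corollary 1.** Algorithm 1 makes a bounded number of random draws, so we may take $\omega$ uniform on $[0,1)^D$ for some finite $D$. Draw independent uniform vectors $\omega_{m,k}$, one for each player $m$ and type $k$. Define
$$\omega^{(i)}(t)=\sum_{m\in\mathcal N_i}\omega_{m,t_m}\pmod 1.$$
For distinct profiles of $\mathcal N_i$, these vectors are uniform and pairwise independent, because each of any two sums contains a term absent from the other. For $n\notin\mathcal N_i$, set
$$h_n'(t_{-n})=h_n(t_{-n};\omega^{(i)}(t))+\varepsilon.$$
Once the vectors are drawn, this is a deterministic pivot rule. Computing all payments takes two runs of Algorithm 1, each with a marginally uniform seed. This proves the cost bound.

For fixed $t$, the variance of $h_n(t_{-n};\omega)$ over $\omega$ is at most $CV$. This follows from the Efron–Stein inequality for the first term of (2), together with $\mathbb E[Y_m^2]\le CV$ and $|w^\star|\le N$. Averaging over the types outside $\mathcal N_i$ preserves this bound. The quantity $\mathbb E_t[h'_n]$ is a sum of such averages, weighted by the probabilities of the profiles of $\mathcal N_i$. By pairwise independence, it has variance at most $CV\chi$. Its mean is $\mathbb E[h_n]+\varepsilon$.

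By Chebyshev's inequality and a union bound, with probability at least $1-CNV\chi/\varepsilon^2$,
$$\mathbb E[h_n]\le\mathbb E_t[h_n']\le\mathbb E[h_n]+2\varepsilon\qquad\text{for all }n.$$
Since types are independent, Theorem 1 and (1) now give $\rho$-WBB and $(\theta+s-3\varepsilon)$-IR. ∎

**Proof of Theorem 3.** *Upper bound.* By [1, Theorem 2], the best mean of $K$ arms with rewards in $[0,1]$ can be estimated within $\varepsilon'$, with probability at least $1-\delta'$, using $O(K\varepsilon'^{-2}\log(1/\delta'))$ pulls. Apply this to (3) to obtain $\hat\beta_n$ within $\varepsilon/4$ of $\beta_n$, with failure probability $\delta/(2N)$ for each $n$.

Let $\hat w$ be the average of $w^\star$ over $m$ independent profiles. It is a function of $mN$ independent types, each of which affects it by at most $2/m$. McDiarmid's inequality gives $\Pr(|\hat w-\bar w|>\varepsilon/4)\le2e^{-m\varepsilon^2/(32N)}$. This is at most $\delta/2$ for some $m=O(N\varepsilon^{-2}\log(2/\delta))$.

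With probability at least $1-\delta$, every $\eta_n=\hat\beta_n+\hat w-\varepsilon/2$ lies in $[\kappa_n-\varepsilon,\kappa_n]$. These constants satisfy (1) when $s\ge\varepsilon$.

*Lower bound.* Use Appendix A.2 with
$$\gamma=\varepsilon,\qquad x=250\varepsilon,\qquad p=\lfloor N/16\rfloor,\qquad\rho=-px/5-2N\varepsilon.$$
Choose distinct test players $n_1,\dots,n_p$ and nonzero types $k_1,\dots,k_p$ uniformly at random. Under $Q_1$, the $p$ columns $(n_i,k_i)$ have mean $-x$. Under $Q_0$, only the first $p-1$ do. All other columns have mean zero. Call a player *planted* if it has a column of mean $-x$, and *low* if the algorithm outputs $\eta_n\le-x/10$.

By (5), $\xi\le\varepsilon$ with probability at least $1-\delta$. On this event, (4) shows that $\kappa_n$ is within $2\varepsilon/5$ of $-x/5$ for planted players and of $0$ for the others. In particular, $s\ge\varepsilon$. So under either law, with probability at least $1-2\delta$, we have $\xi\le\varepsilon$ and
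$$\eta_n\le\kappa_n\ \text{ for all }n,\qquad\sum_n\eta_n\ge\rho-N\varepsilon/5.$$
Then every planted player is low. Also every $\eta_n$ is at most $2\varepsilon/5$, so the number of low players is at most $2p+26N\varepsilon/x\le N/4$.

Let $E$ be the event that $n_1,\dots,n_{p-1}$ are low and $n_p$ is not. Under $Q_1$, the $p$ events "$n_i$ is the only planted player that is not low" are disjoint and equally likely. Hence $Q_1(E)\le2\delta/p$. Under $Q_0$, given the run and the first $p-1$ pairs, $(n_p,k_p)$ is uniform over the remaining test players and their nonzero types. Hence $Q_0(E)\ge(1-2\delta)/2\ge1/4$.

Suppose that the expected number of evaluations is at most $T$ for every table. The same uniformity gives $\mathbb E_{Q_0}[\nu_{n_pk_p}]\le CT/(NK)$. Consider the joint law of the chosen pairs and the run under $Q_0$ and under $Q_1$. Each new entry of column $(n_p,k_p)$ contributes $-\frac12\log(1-x^2)\le x^2$ to their relative entropy, and other entries contribute nothing. The chain rule and data processing give
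$$\frac{Cx^2T}{NK}\ge Q_0(E)\log\frac1{Q_1(E)}-\log2\ge\frac14\log\frac p{32\delta}.$$
Since $p\ge N/32$ and $N/\delta\ge16000$, the right side is $\Omega(\log(N/\delta))$. Therefore $T=\Omega(NK\varepsilon^{-2}\log(N/\delta))$. ∎
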